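# Routing without Precise Link Estimation: The $N^{2/3}$ Regret Law for Random Wireless Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Routing protocols that learn link delivery probabilities are compared by how their regret grows with the number of nodes $N$. The guarantee for Thompson Sampling-based Opportunistic Routing (TSOR) is cubic in $N$, and the guarantee for DSEE-Anypath routing is quadratic. We determine the optimal growth rate for a planar mesh with random link qualities. The least achievable regret over $T$ packets is $\Theta(N^{2/3})\log T$ as $T\to\infty$, with no logarithmic gap in $N$. The upper bound is attained by a policy that knows nothing about the distribution of the links. The lower bound holds for every consistent policy, even with hop-by-hop decisions and dummy packets. The exponent comes from the Kardar–Parisi–Zhang (KPZ) geometry of nearly optimal routes. We also prove a sublinear bound, $N^{7/8}\log^2N\cdot\log T$, for Poisson deployments with general link distributions.

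**Index Terms**—Wireless mesh networks, online routing, multi-armed bandits, regret scaling, first-passage percolation.

## I. Introduction

A multi-hop wireless network must discover which of its links are good while it carries traffic. The transmissions wasted in doing so are its regret. For a fixed network, the best regret grows logarithmically with the number of packets. Whether learning scales to large networks therefore depends on the coefficient of this logarithm.

Nourzad and Krishnamachari [1] made network size the basis for comparing learning protocols. They combined Shortest Anypath routing [2] with Deterministic Sequencing of Exploration and Exploitation (DSEE) [3], and reduced the cubic dependence of TSOR [4] to a quadratic one. This leaves open what the dependence really is. Worst-case bounds do not settle the question, because they involve the cost gaps between routes, and these gaps change as a mesh grows. One might expect the answer to be at least linear, since a mesh has order $N$ unknown links.

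We show that it is sublinear. In an $L\times L$ mesh with random link qualities and $N=(L+1)^2$ nodes,
$$
\inf_{\text{consistent policies}}\ \liminf_{T\to\infty}\frac{R_T}{\log T}=\Theta(N^{2/3})\quad\text{in probability}.
$$
The reason is geometric. The serious rivals of the best route fill a band of length $L$ and width $L^{2/3}$, and they cost about $L^{1/3}$ more than it does. A rival can be secretly better only if many of its links are misjudged together. Consequently, a typical link in the band needs only about $L^{-1/3}\log T$ samples. The product of these scales is $L\cdot L^{2/3}\cdot L^{-1/3}=L^{4/3}$.

Three restrictions should be stated at the outset. The limit $T\to\infty$ is taken first. The exact exponent is proved for one exactly solvable mesh, while for Poisson deployments we prove only an upper bound. Finally, each transmission addresses one neighboring site, so overhearing by several different sites is not covered.

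Section II reviews earlier work and Section III sets up the model. Section IV presents the policy, Section V proves the regret bounds, and Section VI concludes.

## II. Related Works

DSEE-Anypath [1] probes every link with dummy packets on a fixed schedule. Its stated regret is $O(N^22^{N_{max}}\log^2T)$, where $N_{max}$ is the largest number of neighbors. TSOR [4] has regret $O(N^34^{N_{max}}\log T)$, and Tehrani et al. [5] had earlier obtained logarithmic regret for opportunistic routing. These results allow general overhearing, but they do not identify the optimal dependence on $N$.

The closest work is that of Talebi et al. [6], whose link model we use. They express the optimal coefficient of $\log T$ as the value of a semi-infinite Graves–Lai program [7]. They solve it for line networks, where it is linear in the number of links. Their general upper bound is $O(|\mathcal E|\sqrt H\,\Delta_{\min}^{-1}p_{\min}^{-2}\log T)$, for $|\mathcal E|$ links, routes of at most $H$ hops, smallest gap $\Delta_{\min}$ and smallest delivery probability $p_{\min}$. Cuvelier et al. [8] solve such programs numerically in polynomial time. To our knowledge, the order of the optimal coefficient has not been determined for a random planar network.

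For sub-Gaussian semi-bandits, Degenne and Perchet [9] bound the coefficient by a sum of inverse gaps times $\log^2H$. Our Lemma 2 has this form without the logarithms. Its estimate–test–recover structure follows Lattimore and Szepesvári [10], and its allocation rule is proportional fairness [11].

The percolation model behind our mesh was studied by O'Connell [12] and in [13], [14]. Lemmas 4 and 5 adapt known techniques: the queueing description of jointly stationary profiles [15], [16], its use for two-sided random-walk estimates by Balázs, Busani and Seppäläinen [17], and the exit-point argument of Emrah, Janjigian and Seppäläinen [18], which rests on an identity of Rains. We prove the versions we need. Nearly optimal paths in a related model are studied in [19].

## III. Background

### A. Routing with Unknown Delivery Probabilities

A network is a finite graph with a source and a destination. Wired links are free and never fail. A transmission on a wireless link $e\in\mathcal E$ costs one unit and succeeds with an unknown probability $p_e\in(0,1)$, independently of the past.

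A *sample* of $e$ is the number of failures before a success. Its mean and variance are
$$
\omega_e=1/p_e-1,\qquad \sigma_e^2=\omega_e(1+\omega_e).
$$
We call $\omega_e$ the weight of $e$, and write $\omega(A)$ for the total weight of the wireless links in a set $A$.

A node may be a site with several interconnected receivers. In that case $p_e$ is the hyperlink delivery ratio of [2], and the receptions may be arbitrarily correlated. Observing which receivers succeeded changes none of our results. Our policy ignores this information, and our lower bound leaves its conditional law given success unchanged.

A *route* $\gamma$ is a simple path from source to destination. Its cost $D(\gamma)$ is the sum of $1+\omega_e$ over its wireless links. Links that lie on no route are discarded. If $\gamma^*$ is an optimal route, the gaps of a route, a link and a node are
$$
\Delta_\gamma=D(\gamma)-D(\gamma^*),\qquad \Delta_e=\min_{\gamma\ni e}\Delta_\gamma,\qquad \Delta(v)=\min_{\gamma\ni v}\Delta_\gamma .
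$$
When $\gamma^*$ is unique, put $\mathcal E_0=\mathcal E\setminus\gamma^*$ and
$$
\Sigma=\sum_{e\in\mathcal E_0}\frac{2\sigma_e^2}{\Delta_e}. \tag{1}
$$

### B. Policies and Regret

A policy knows the graph and $T$, and delivers $T$ packets one after another. It sees every outcome and chooses the outgoing link for each attempt adaptively. It may also send a dummy packet on any link at any time. Its regret $R_T$ is its expected number of wireless transmissions, dummies included, minus $TD(\gamma^*)$.

A policy is *consistent* if $R_T=o(T^\beta)$ for every $\beta>0$ and every choice of delivery probabilities. We study
$$
\rho^*=\inf_{\text{consistent policies}}\ \liminf_{T\to\infty}R_T/\log T .
$$

The Kullback–Leibler divergence between samples with means $x$ and $y$ is $I(x,y)=\int_y^x\frac{x-s}{s(1+s)}\,ds$. With $M=\max(x,y)$, this gives
$$
\frac{(x-y)^2}{2M(1+M)}\le I(x,y)\le\frac{(x-y)^2}{2\min(x,y)}. \tag{2}
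$$
By the Chernoff bound, the average of $n$ samples with mean $y$ deviates as far as $x$ with probability at most $e^{-nI(x,y)}$.

### C. The Random Mesh

The nodes are the points $(i,y)\in\{0,\dots,L\}^2$. The source is $(0,0)$ and the destination is $(L,L)$. A wireless link $e_{i,y}$ leads from $(i-1,y)$ to $(i,y)$, and a wired link leads from $(i,y-1)$ to $(i,y)$.

The weights are independent $\mathrm{Exp}(1)$ variables, where $\mathrm{Exp}(a)$ denotes the exponential law of rate $a$. They are drawn once and hidden from the policy, so $\rho^*$ and $\Sigma$ are random variables. The optimal route is almost surely unique.

Every route has $L$ links of each kind. Gaps can therefore be computed from the weights alone, and a common known cost on the vertical links would change nothing.

## IV. Gap-Weighted Exploration and Exploitation

We keep the separation of phases used by DSEE. However, most exploration is done by data packets, which are spread over routes by the following rule.

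***Lemma 1* (Allocation).** *Suppose $\gamma^*$ is unique. There are rates $\alpha_\gamma\ge0$, $\gamma\ne\gamma^*$, whose link loads $m_e=\sum_{\gamma\ni e}\alpha_\gamma$ are positive on $\mathcal E_0$ and satisfy*
$$
\sum_\gamma\alpha_\gamma\Delta_\gamma=\Sigma,\qquad \sum_{e\in\gamma\cap\mathcal E_0}\frac{2\sigma_e^2}{m_e}\le\Delta_\gamma^2\quad\text{for every route }\gamma. \tag{3}
$$

*Proof:* Let $b_e=2\sigma_e^2/\Delta_e$ and minimize
$$
\sum_{\gamma\neq\gamma^*}\alpha_\gamma\Delta_\gamma-\sum_{e\in\mathcal E_0}b_e\log m_e
$$
over $\alpha\ge0$. A minimizer exists because these gaps are positive. It satisfies $\sum_{e\in\gamma\cap\mathcal E_0}b_e/m_e\le\Delta_\gamma$, with equality when $\alpha_\gamma>0$. Multiplying by $\alpha_\gamma$ and summing gives the first claim. The second follows from $2\sigma_e^2\le b_e\Delta_\gamma$ for $e\in\gamma$. ∎

In an acyclic network this is a convex program in the link flows, so the routes need not be enumerated.

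**Algorithm 1.** Set $\lambda=\log T$ and $\eta=\lambda^{-1/8}$. Stop as soon as $T$ packets have been delivered.

1. *Survey.* Use dummy packets to take $\lceil\sqrt\lambda\rceil$ samples of each link. Let $\hat\omega$ be the averages and $\hat\gamma$ a best route for them.
2. *Planning.* Set $\tilde\omega_e=\hat\omega_e+2\eta$ on $\hat\gamma$ and $\tilde\omega_e=(1-\eta)\hat\omega_e$ elsewhere. Go to Step 5 unless $\tilde\omega$ is positive and has $\hat\gamma$ as its unique best route. Compute the rates $\tilde\alpha$ of Lemma 1 for $\tilde\omega$. Go to Step 5 if $\sum_\gamma\tilde\alpha_\gamma>\lambda$.
3. *Exploration.* Send $\lceil\lambda\tilde\alpha_\gamma\rceil$ data packets along each $\gamma\ne\hat\gamma$, and $\lceil\lambda^2\rceil$ along $\hat\gamma$. Let $\bar\omega$ be the averages of these new samples.
4. *Exploitation.* If $\bar\omega_e\le\tilde\omega_e-\eta$ on $\hat\gamma$ and $\bar\omega_e\ge\tilde\omega_e$ elsewhere, send all remaining packets along $\hat\gamma$.
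5. *Recovery.* Otherwise, use dummy packets to take $\lceil\lambda^2\rceil$ fresh samples of each link. Send all remaining packets along a best route for their averages.

## V. Performance Analysis

We first bound the regret on a fixed network in terms of its gaps. We then find the size of the gaps in the random mesh and combine the two.

### A. Regret on a Fixed Network

***Lemma 2* (Upper bound).** *Algorithm 1 is consistent. If $\gamma^*$ is unique, then $\limsup_T R_T/\log T\le\Sigma$.*

*Proof:* Constants in this proof may depend on the network. A tilde marks a quantity computed from $\tilde\omega$.

Condition on the survey, and suppose Step 3 is reached with a suboptimal $\hat\gamma$. We claim that, for large $T$, the test in Step 4 passes with probability at most $1/T$.

If $\omega_e>\tilde\omega_e$ for some $e\in\hat\gamma$, passing requires $\bar\omega_e\le\omega_e-\eta$. This has probability at most $\exp(-\lambda^2\eta^2/(2\sigma_e^2))\le1/T$.

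Otherwise, let $\gamma$ be an optimal route and put $x_e=(\tilde\omega_e-\omega_e)^+$. Since $D(\gamma)\le D(\hat\gamma)$, we have $\sum_{e\in\gamma\setminus\hat\gamma}x_e\ge\tilde\Delta_\gamma$. The new samples of different links are independent. By the Chernoff bound and (2), the test passes with probability at most $e^{-\lambda J}$, where
$$
J=\sum_{e\in\gamma\setminus\hat\gamma}\frac{\tilde m_ex_e^2}{2\tilde\sigma_e^2}\ \ge\ \frac{\big(\sum_{e\in\gamma\setminus\hat\gamma}x_e\big)^2}{\sum_{e\in\gamma\setminus\hat\gamma}2\tilde\sigma_e^2/\tilde m_e}\ \ge\ 1
$$
by Cauchy–Schwarz and (3). This proves the claim.

Step 4 thus contributes $O(1)$ to the regret. Step 1 contributes $O(\sqrt\lambda)$. Steps 3 and 5 contribute $O(\lambda^2)$ whenever they are run, because Step 5 chooses a suboptimal route with probability $O(e^{-c\lambda^2})$. Hence the policy is consistent.

Now let $\gamma^*$ be unique. Except with probability $O(e^{-c\lambda^{1/4}})$, all survey errors satisfy $|\hat\omega_e-\omega_e|\le\eta\min(1,\omega_e)/4$. On this event $\tilde\omega=\omega+O(\eta)$. For large $T$, we then have $\hat\gamma=\gamma^*$, Step 3 is reached, and its regret is $(\Sigma+o(1))\lambda$ by (3).

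On the same event, (3) gives $\tilde m_e\ge2\tilde\sigma_e^2/\tilde\Delta_e^2\ge c$ off $\gamma^*$, and the true means pass each test with a margin of at least $c\eta$. The test therefore fails with probability $O(e^{-c\lambda\eta^2})$. Both exceptional probabilities are $o(\lambda^{-2})$, which completes the proof. ∎

A matching lower bound cannot treat links one at a time. A weight can fall only to zero, which is far too little to close a gap of order $L^{1/3}$. The next lemma finds a long stretch of poorly sampled links, however the policy distributes its samples.

***Lemma 3* (Lower bound).** *Consider an acyclic network with a unique optimal route, and let $0<\kappa<1$. Let $S\subseteq\mathcal E_0$ be nonempty, with $\Delta_e\le\Delta$ for all $e\in S$. Suppose $S$ is covered by routes $\gamma_1,\dots,\gamma_w$ with $\sum_j\Delta_{\gamma_j}\le(1-\kappa)\,\omega(S)$. Then*
$$
\rho^*\ge\frac{\kappa^3\,\omega(S)}{48\,\Delta}.
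$$

*Proof:* Take a consistent policy with $\rho=\liminf R_T/\log T<\infty$. Let $n_\gamma$ be the expected number of packets whose successful hops form $\gamma$. Let $n'_e$ be the expected number of successful dummies on $e$. On each link, expected successes equal $p_e$ times expected attempts, so
$$
R_T=\sum_\gamma n_\gamma\Delta_\gamma+\sum_e(1+\omega_e)n'_e .
$$
Pass to a subsequence that attains $\rho$ and on which $n_\gamma/\log T\to\alpha_\gamma$ for $\gamma\ne\gamma^*$ and $n'_e/\log T\to q_e$. For $e\in\mathcal E_0$, put $m_e=q_e+\sum_{\gamma\ni e}\alpha_\gamma$.

Suppose $\omega'$ differs from $\omega$ only on $\mathcal E_0$ and makes $\gamma^*$ suboptimal. Then
$$
\sum_{e\in\mathcal E_0} m_eI(\omega_e,\omega'_e)\ge1. \tag{4}
$$
This is the usual change of measure [7], [20]. The divergence $\mathrm{KL}$ between the two laws of the history is the sum over $e$ of $I(\omega_e,\omega_e')$ times the expected number of successes on $e$. If $A$ is the event that at least half the packets follow $\gamma^*$, consistency gives $\Pr_\omega(A^c)+\Pr_{\omega'}(A)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality bounds this sum below by $\frac12e^{-\mathrm{KL}}$, and (4) follows.

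Fix $t>2\rho/(\kappa\,\omega(S))$ and set $\theta=1-\kappa/4$. Define
$$
y_e=\theta\omega_e\frac{t}{m_e+t}\quad(e\in S),\qquad y_e=0\quad(e\notin S).
$$
For $0\le x_e\le y_e$, inequality (2) gives
$$
m_eI(\omega_e,\omega_e-x_e)\le\frac{m_ex_e^2}{2(1-\theta)\omega_e}\le\frac{2t}{\kappa}x_e. \tag{5}
$$
We will find such an $x$ with $\sum_ex_e\le12\Delta/\kappa$ for which $\omega-x$ makes $\gamma^*$ suboptimal. Then (4) and (5) give $t\ge\kappa^2/(24\Delta)$, and letting $t$ decrease to $2\rho/(\kappa\,\omega(S))$ proves the lemma.

If some $y_e>\Delta$, lower that link alone by $\min(y_e,2\Delta)$. We may therefore assume that all $y_e\le\Delta$.

Form $\beta$ from $\alpha$ by adding rate $t$ to each of $\gamma_1,\dots,\gamma_w$. Writing $y(\gamma)=\sum_{e\in\gamma}y_e$, we have
$$
\sum_\gamma\beta_\gamma\, y(\gamma)\ge\sum_{e\in S}(m_e-q_e+t)y_e\ge\theta t\,\omega(S)-\sum_eq_e\omega_e,
$$
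$$
\sum_\gamma\beta_\gamma\Delta_\gamma\le\rho-\sum_eq_e\omega_e+t(1-\kappa)\,\omega(S).
$$
Hence $\sum_\gamma\beta_\gamma(\theta y(\gamma)-\Delta_\gamma)\ge\kappa t\,\omega(S)/2-\rho>0$. Some route $\gamma$ therefore has $\Delta_\gamma<\theta y(\gamma)$.

Put $h=4\Delta/\kappa$. If $y(\gamma)\le3h$, take $x=y$ on $\gamma$ and $x=0$ elsewhere. Otherwise, cut $\gamma$ into consecutive pieces $\pi$ with $h\le y(\pi)\le3h$. This is possible because every $y_e\le h$.

Give each link, wired or wireless, its reduced cost $r_e\ge0$. This is its cost, plus the optimal remaining cost from its head, minus that from its tail. The reduced costs along $\gamma$ sum to $\Delta_\gamma$, so some piece has $r(\pi)<\theta y(\pi)$. Trim this piece so that it begins with a link of $S$. Its first node $v$ then has $\Delta(v)\le\Delta$.

Complete $\pi$ to a route by shortest paths at both ends. The gap of this route is
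$$
\Delta(v)+r(\pi)<\Delta+\theta y(\pi)\le y(\pi).
$$
Taking $x=y$ on $\pi$ and $x=0$ elsewhere makes it cheaper than $\gamma^*$, as required. ∎

### B. Comparison with Random Walks

From now on, $c$ and $C$ are positive constants that do not depend on $L$ and may change from line to line.

Say that node $(i,y)$ has *level* $k=i+y$ and *position* $i$. Extend the mesh to all levels $k\ge0$ and positions $i\in\mathbb Z$. Let $\omega_k(i)$ be the weight of the wireless link entering position $i$ of level $k$. The least weight $F_k(i)$ of a path from the source satisfies
$$
F_k(i)=\min\{F_{k-1}(i),\ F_{k-1}(i-1)+\omega_k(i)\}, \tag{6}
$$
with $F_0(0)=0$ and $F_0=\infty$ elsewhere.

We also run (6) from finite initial profiles. One step then maps the increments $X(i)=F(i)-F(i-1)$ to
$$
X'(i)=M(i)+V(i-1),\quad M(i)=\min\{X(i),\omega(i)\},\quad V(i)=(X(i)-\omega(i))^+. \tag{7}
$$
We use the following consequence of memorylessness.

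**(E)** If $\xi\sim\mathrm{Exp}(a)$ and $\zeta\sim\mathrm{Exp}(b)$ are independent, then $\min(\xi,\zeta)\sim\mathrm{Exp}(a+b)$ is independent of $(\xi-\zeta)^+$. These two variables sum to $\xi$.

Suppose $X$ is i.i.d. $\mathrm{Exp}(a)$. By (E), all the $M(i)$ and $V(i)$ are independent. The pairs $(M(i),V(i-1))$ thus have the same joint law as the pairs $(M(i),V(i))$, so $X'$ is again i.i.d. $\mathrm{Exp}(a)$. For the same reason, using extra independent randomness, there is an i.i.d. $\mathrm{Exp}(1)$ sequence $\zeta$, independent of $X'$, with
$$
M(i)=\min\{X'(i),\zeta(i)\},\qquad V(i-1)=(X'(i)-\zeta(i))^+. \tag{8}
$$

***Lemma 4* (Two stationary profiles).** *For $0<a<b$ there is a joint law of two sequences $(\underline X,X)$ with the following properties. The sequence $\underline X$ is i.i.d. $\mathrm{Exp}(b)$ and $X$ is i.i.d. $\mathrm{Exp}(a)$. For each $i$, $(\underline X(j))_{j\le i}$ is independent of $(X(j))_{j>i}$. The law is preserved when (7) is applied to both sequences with the same fresh weights.*

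*Proof:* Take independent i.i.d. sequences $X\sim\mathrm{Exp}(a)$ and $H\sim\mathrm{Exp}(b)$. Since $\mathbb EH<\mathbb EX$, Loynes' theorem [21] gives a unique finite solution of
$$
Z(i)=H(i)+(Z(i-1)-X(i-1))^+ \tag{9}
$$
that is jointly stationary with $(H,X)$. Here $Z(i)$ is a function of $(H(j),X(j-1))_{j\le i}$. Put $\underline X=\min(X,Z)$. The independence property is immediate.

By (E), recursion (9) preserves the law $\mathrm{Exp}(b-a)$, which is therefore the law of $Z(i)$. By (E) again, $\underline X(i)$ is $\mathrm{Exp}(b)$ and is independent of $(Z(i)-X(i))^+$. It is thus independent of all later terms of $\underline X$, so $\underline X$ is i.i.d.

For invariance, update $X$ by (7), take $\zeta$ from (8), and set
$$
H'(i)=\min\{H(i),\zeta(i)\}+(H(i-1)-\zeta(i-1))^+,
$$
$$
Q(i)=(Z(i)-M(i))^+,\qquad Z'(i)=Q(i-1)+\min\{H(i),\zeta(i)\}.
$$
The sequences $X'$, $\zeta$ and $H$ are independent, so $(H',X')$ has the law of $(H,X)$. It remains to show that the update of $\underline X$ is $\min(X',Z')$, and that $Z'$ solves (9) for $(H',X')$.

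Fix $i$. Write $Q,V$ for the values at $i-1$, and $M,H,\zeta$ for those at $i$. Since $X(i-1)=M(i-1)+V$, we have $Z(i)=H+(Q-V)^+$. Also $(\underline X(i-1)-\omega(i-1))^+=\min(V,Q)$. The update of $\underline X$ at $i$ is therefore
$$
\min\{M,Z(i)\}+\min(V,Q)=\min\{M+V,\ M+Q,\ H+Q\}=\min\{X'(i),Z'(i)\},
$$
where the last step uses (8).

Recursion (9) for $Z'(i+1)$ amounts to
$$
\big((Q-V)^++H-M\big)^+=(H-\zeta)^++\big(Q-V+\min(H,\zeta)-M\big)^+ .
$$
By (8), $\zeta\ge M$, with equality if $V>0$. If $H\ge\zeta$, both sides equal $(Q-V)^++H-M$. If $H<\zeta$, both sides equal $(Q-V+H-M)^+$. Uniqueness of the stationary solution finishes the proof. ∎

Define $g(s)=(1-s)^{-1/2}-1$.

***Lemma 5* (Comparison).** *Let $X(j)=F_k(j)-F_k(j-1)$, $1\le j\le k$, be the increments of the least weights from the source. Let $\frac14\le s_1<s_2\le\frac34$ and $0<\delta\le\frac14$. There are i.i.d. exponential sequences $\underline X$ and $\overline X$, with means $g(s_1)$ and $g(s_2)$, such that $(\underline X(j))_{j\le i}$ is independent of $(\overline X(j))_{j>i}$ for each $i$, and with probability at least $1-2e^{-ck\delta^3}$,*
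$$
X(j)\ge\underline X(j)\ \text{ whenever }j-1\ge k(s_1+\delta),\qquad X(j)\le\overline X(j)\ \text{ whenever }j\le k(s_2-\delta).
$$

*Proof:* Start two profiles at level $0$ with the increments of Lemma 4, at rates $1/g(s_1)$ and $1/g(s_2)$, independently of the weights. Let $\underline X$ and $\overline X$ be their increments at level $k$. They have the required joint law. We locate the starting points of their minimizing paths and then use planarity.

*An exact moment.* Fix $0\le i\le k$ and i.i.d. $\mathrm{Exp}(1)$ variables $\xi_j$. Consider the initial profile that vanishes at $0$ and has increments $\xi_j/b$ for $j\le0$ and $\xi_j/a$ for $j\ge1$. Its value at level $k$ and position $i$ is
$$
F^{b,a}=\min(\Lambda^b,\Gamma^a),
$$
where $\Lambda^b$ and $\Gamma^a$ are the minima over paths starting at positions $\le0$ and $\ge0$, respectively. The variable $\Lambda^b$ is nondecreasing in $b$, and $\Gamma^a$ is nonincreasing in $a$.

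Suppose $b=a$, and let $M_t$ denote the variables in (7) at step $t$. Then
$$
F_k(i)-F_0(i-k)=\sum_{t=1}^kM_t(i-k+t).
$$
The terms are independent $\mathrm{Exp}(1+a)$ variables. Indeed, $M_t(j)$ is independent of the level-$t$ increments at positions greater than $j$. These increments and the later weights determine all later terms.

Changing the rate of the $k-i$ initial increments in $(i-k,0]$ from $a$ to $b$ has likelihood ratio $(b/a)^{k-i}e^{-(a-b)F_0(i-k)}$. Hence, for all $a,b>0$,
$$
\mathbb E\,e^{(a-b)F^{b,a}}=\Big(\frac ba\Big)^{k-i}\Big(\frac{1+a}{1+b}\Big)^k=\exp\int_b^a\mu(t)\,dt,\qquad \mu(t)=\frac k{1+t}-\frac{k-i}t. \tag{10}
$$
We have $\mu'(t)=(k\psi(t)-i)/t^2$, where $\psi(t)=1-t^2/(1+t)^2$. Also $-\frac12\le\psi'<0$ and $\psi(1/g(s))=s$.

*Starting points.* Let $a=1/g(s)$ with $s\in[\frac14,\frac34]$, so that $1\le a\le7$. Put $h=\delta/2$.

Suppose $i\ge k(s+\delta)$. Then $\mu'\le-ck\delta$ on $[a-2h,a]$. On the event $\Lambda^a\le\Gamma^a$, we have $F^{a-h,a}=\Lambda^{a-h}\ge F^{a-h,a-2h}$. Cauchy–Schwarz and (10) give
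$$
\Pr(\Lambda^a\le\Gamma^a)\le\mathbb E\,e^{\frac h2(F^{a-h,a}-F^{a-h,a-2h})}\le\exp\Big(\frac12\int_{a-h}^a\mu-\frac12\int_{a-2h}^{a-h}\mu\Big)\le e^{-ck\delta^3}.
$$
If instead $i\le k(s-\delta)$, then $\mu'\ge ck\delta$ on $[a,a+2h]$. The event $\Gamma^a\le\Lambda^a$ implies $F^{a,a+h}\ge F^{a+2h,a+h}$, and the same calculation bounds its probability by $e^{-ck\delta^3}$.

*Planarity.* Let $\underline F$ be the profile with increments $\underline X$, and take $i=\lceil k(s_1+\delta)\rceil$. Except with probability $e^{-ck\delta^3}$, a minimizing path for $\underline F_k(i)$ starts at a position $\ge0$. The same then holds for every endpoint $j-1\ge i$, by exchanging initial segments of paths that meet.

Such a path to $j-1$ must meet the optimal path from the source to $j$. Exchanging their final segments gives
$$
\underline F_k(j)+F_k(j-1)\le\underline F_k(j-1)+F_k(j),
$$
that is, $\underline X(j)\le X(j)$. The other inequality follows symmetrically from $i=\lfloor k(s_2-\delta)\rfloor$. ∎

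### C. Gaps in the Random Mesh

For a mesh node $v$ at level $0<k<2L$ and position $i$, define
$$
\ell=\min(k,2L-k),\qquad z=\frac{|i-k/2|}{\ell^{2/3}},\qquad x_v=(1+z)^2\ell^{1/3}.
$$

***Lemma 6* (Gap estimates).**

*(i) For all $x\ge1$, $\Pr(\Delta(v)\le x)\le C(x/x_v)^{4/3}$.*

*(ii) If $\max(1,z)\le r\le\ell^{1/3}/10$, then $\Pr(\Delta(v)>r^3\ell^{1/3})\le C/r$.*

The exponent in (i) exceeds one. This is what keeps logarithms out of the final bound.

*Proof:* We need two facts about a random walk $W$ whose steps are differences of independent exponentials with means $\mu_1>\mu_2$ in $[\frac1{10},2]$. Write $\nu=\mu_1-\mu_2$. First,
$$
\Pr(W_m\le\nu m/2\text{ for some }m\ge n)\le e^{-c\nu^2n}. \tag{11}
$$
This holds because $\exp(-\vartheta W_m+\frac34\vartheta\nu m)$ is a supermartingale when $\vartheta$ is a small constant multiple of $\nu$. Second, if $\mu_1\le1$ and $x\ge1$,
$$
\Pr\big(\min_{m\le n}W_m\ge-x\big)\le Cx(\nu+n^{-1/2}). \tag{12}
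$$
To prove (12), increase $\mu_1$ by $n^{-1/2}$, which can only increase the probability. The new walk stays nonnegative from time $n$ onward with probability at least $c$, by (11). By Harris' inequality, the probability in (12) is then at most $C$ times the probability that the new walk never falls below $-x$. By the M/M/1 waiting-time formula, in the new parameters this last probability is $1-(\mu_2/\mu_1)e^{-(1/\mu_2-1/\mu_1)x}\le Cx(\mu_1-\mu_2)$.

By the symmetry of the mesh, assume $k\le L$, so that $\ell=k$. Let $B(L-j)$ be the least weight from position $j$ of level $k$ to the destination. The profile $B$ is independent of $F_k$ and has the law of $F_{k'}$ on its range, where $k'=2L-k\ge k$. Put
$$
G(j)=F_k(j)+B(L-j),\qquad\text{so that}\qquad \Delta(v)=G(i)-\min_{0\le j\le k}G(j).
$$
We apply Lemma 5 to $F_k$ and to $B$ independently.

*Step 1: Distant nodes.* We claim that, for every $r>0$,
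$$
\Pr\big(\text{some node of level }k\text{ with }z\ge r\text{ has gap}\le cr^2k^{1/3}\big)\le Ce^{-cr^3}. \tag{13}
$$
Put $U=rk^{2/3}$. The claim is trivial unless $4\le U\le k/2$. Take $\delta=U/(6k)$. Use the lower comparison for $F_k$ with $s_1=\frac12+2\delta$, and the upper comparison for $B$ with $s_2=\frac12+\delta$.

Except with probability $Ce^{-cr^3}$, the increments of $G$ beyond $j_0=\lceil(k+U)/2\rceil$ dominate those of a walk with drift at least $cU/k$. Every $j\ge k/2+U$ has $j-j_0\ge U/4$. By (11), all such $j$ satisfy $G(j)-G(j_0)>cU^2/k$, except with probability $e^{-cr^3}$.

The positions $j\le k/2-U$ are treated in the same way, with $s_2=\frac12-2\delta$ for $F_k$ and $s_1=\frac12-\delta$ for $B$. This proves (13).

*Step 2: A central window.* Let $1\le r\le k^{1/3}/10$ and $U=rk^{2/3}$. Apply Lemma 5 to both profiles with $\delta=U/k$, $s_1=\frac12-2\delta$ and $s_2=\frac12+2\delta$. Define
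$$
\xi^-(j)=\underline X(j)-\overline X^B(L-j+1),\qquad \xi^+(j)=\overline X(j)-\underline X^B(L-j+1).
$$
Except with probability $4e^{-cr^3}$,
$$
\xi^-(j)\le G(j)-G(j-1)\le\xi^+(j)\quad\text{whenever }j-1,\,j\in[k/2-U,\ k/2+U]. \tag{14}
$$
Each of $\xi^+$ and $-\xi^-$ is the step sequence of a walk of the above type, with drift at most $Crk^{-1/3}$. By Lemma 5, $(\xi^-(j))_{j\le i}$ is independent of $(\xi^+(j))_{j>i}$.

*Step 3: Proof of (i).* Put $\varepsilon=x/k^{1/3}$. We first show that
$$
\Pr(\Delta(v)\le x)\le C(1+z)^2\varepsilon^{3/2}. \tag{15}
$$
Assume $\varepsilon\le1$ and let $r=z+\varepsilon^{-1/4}$. Then $r^2\varepsilon^2\le(1+z)^2\varepsilon^{3/2}$. If $r>k^{1/3}/10$, then $r\varepsilon>1/10$ and (15) is trivial.

Otherwise, the window of Step 2 contains $n=\lfloor k^{2/3}\rfloor$ positions on each side of $i$. If (14) holds and $\Delta(v)\le x$, the two walks
$$
\sum_{i<j\le i+m}\xi^+(j)\qquad\text{and}\qquad-\sum_{i-m<j\le i}\xi^-(j)
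$$
stay at or above $-x$ for $m\le n$. They are independent, so (12) gives $\Pr(\Delta(v)\le x)\le Cr^2\varepsilon^2+4e^{-cr^3}$. Since $r\ge\varepsilon^{-1/4}$, this proves (15).

Claim (i) is trivial when $x$ exceeds a small constant multiple of $x_v$. For smaller $x$ and $z\le1$, it follows from (15). For smaller $x$ and $z>1$, (13) also bounds the probability by $Ce^{-cz^3}$. Multiplying this bound raised to the power $1/9$ by (15) raised to the power $8/9$ gives (i).

*Step 4: Proof of (ii).* Except with probability $Ce^{-cr^3}$, (14) holds and, by (13), the minimizer of $G$ lies in the window. Then $\Delta(v)$ is at most the sum of the largest absolute partial sums of $\xi^+$ and $\xi^-$ across the window. By Doob's inequality, this sum has mean at most $C(U^2/k+\sqrt U)\le Cr^2k^{1/3}$. Markov's inequality gives (ii). ∎

### D. The Scaling Law

***Theorem 1* (The $N^{2/3}$ law).** *For every $\varepsilon>0$ there is a constant $K$ such that, for all large $L$, the random mesh satisfies*
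$$
K^{-1}N^{2/3}\le\rho^*\le\Sigma\le KN^{2/3}
$$
*with probability at least $1-\varepsilon$. On this event, every consistent policy has $\liminf_T R_T/\log T\ge K^{-1}N^{2/3}$, and Algorithm 1 has $\limsup_T R_T/\log T\le KN^{2/3}$.*

*Proof:* Lemma 2 gives $\rho^*\le\Sigma$. With probability $1-o(1)$, all weights are at most $3\log L$.

If $v$ is the tail of a wireless link $e$, then
$$
\Delta(v)\le\Delta_e\le\Delta(v)+\omega_e. \tag{16}
$$
For the second inequality, cross $e$ and follow wired links until the best path from $v$ is reached.

*Upper bound.* We treat gaps above and below one separately. The single wireless link leaving the source adds $O(1)$ to each of (17) and (18) below. For every other link, Hölder's inequality, (16) and Lemma 6(i) give
$$
\mathbb E\big[\sigma_e^2\mathbf 1\{\Delta_e\le x\}\big]\le C\Pr(\Delta(v)\le x)^{9/10}\le C\min\{1,(x/x_v)^{6/5}\}\qquad(x\ge1).
$$
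Integrating against $x^{-2}\,dx$ over $[1,\infty)$ yields $\mathbb E[\sigma_e^2/\max(1,\Delta_e)]\le C/x_v$. On each level, $\sum_v(1+z)^{-2}\le C\ell^{2/3}$. Therefore
$$
\mathbb E\sum_e\frac{\sigma_e^2}{\max(1,\Delta_e)}\le C\sum_{\ell\le L}\ell^{2/3-1/3}\le CL^{4/3}. \tag{17}
$$
In the same way, Lemma 6(i) gives
$$
\sum_e\Pr(\Delta_e\le2)\le C\sum_{\ell\le L}\ell^{2/3-4/9}\le CL^{11/9}. \tag{18}
$$

For the small gaps, write $\Delta_e=(\omega_e-\tau_e)^+$, where $\tau_e$ depends only on the other weights. On $(0,1]$, the law of $\Delta_e$ has density at most
$$
\Pr(\tau_e\ge-1)\le\frac{\Pr(\Delta_e\le2)}{\Pr(\omega_e\le1)}.
$$
By (18), with probability $1-o(1)$ no link gap lies in $(0,L^{-2})$. Moreover,
$$
\mathbb E\sum_e\Delta_e^{-1}\mathbf 1\{L^{-2}\le\Delta_e\le1\}\le CL^{11/9}\log L .
$$
Since all $\sigma_e^2\le C\log^2L$ with probability $1-o(1)$, the links with $0<\Delta_e\le1$ contribute $o(L^{4/3})$ to $\Sigma$ in probability. Markov's inequality applied to (17) completes the upper bound.

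*Lower bound.* Let $w=\lfloor L^{2/3}\rfloor$. For $1\le j\le w$, let $\gamma_j$ be the staircase route with wireless links $e_{i,\min(i+j,L)}$, $1\le i\le L$. Each $\omega(\gamma_j)$ has mean and variance $L$. Hence $\sum_j\omega(\gamma_j)=(1+o(1))Lw$ in probability.

There are at most $4^L$ routes, so
$$
\Pr\big(\omega(\gamma^*)\le L/12\big)\le4^L\frac{(L/12)^L}{L!}\le(e/3)^L .
$$
With probability $1-o(1)$, it follows that
$$
\sum_j\Delta_{\gamma_j}\le0.92\,Lw. \tag{19}
$$

Let $S_0$ consist of the links $e_{i,i+j}$ with $1\le j\le w$ and $L/200\le i\le199L/200$. For large $L$, these links are covered by the staircases, and $\omega(S_0)=(0.99+o(1))Lw$ in probability. Their tails have $\ell\ge L/200$ and $z\le35$.

Fix a large constant $r$. Obtain $S$ from $S_0$ by deleting the links of $\gamma^*$ and the links whose tail has gap greater than $r^3L^{1/3}$. With probability $1-o(1)$, the first group weighs at most $3L\log L=o(Lw)$. By Cauchy–Schwarz and Lemma 6(ii), the second group has expected weight at most $CLw/\sqrt r$.

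Thus, with probability at least $1-C/\sqrt r-o(1)$, inequality (19) holds, $\omega(S)\ge0.98\,Lw$, and by (16) all links of $S$ have $\Delta_e\le2r^3L^{1/3}$. Lemma 3 then applies with $\kappa=1/20$ and gives
$$
\rho^*\ge c\,\frac{Lw}{r^3L^{1/3}}\ge c\,r^{-3}L^{4/3}.
$$
Choose $r$ large in terms of $\varepsilon$, and recall that $N=(L+1)^2$. ∎

### E. Poisson Deployments

Sublinear growth does not depend on wired links or on exponential weights. Place nodes according to a unit-rate Poisson process in the plane. Join two nodes by an undirected wireless link if they are within a fixed range above the percolation threshold. Let the weights be i.i.d., bounded, and with a bounded density.

The source and destination are the nodes of the infinite component nearest to $(0,0)$ and $(L,0)$. The network is the part of that component in the disc of radius $2L$ about the origin. This disc contains $N=\Theta(L^2)$ nodes with probability $1-o(1)$.

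We use the quantitative shape theorem of de Lima and Valesin [22, Theorem 1.1], applied to the bounded positive costs $1+\omega_e$. Identify each point of the plane with its nearest node in the infinite component. There are constants $\chi,C>0$ such that, almost surely for all large $t$, the set reachable from the origin at cost at most $t$ lies between the centered discs of radii $(t\pm C\sqrt t\log t)/\chi$.

***Theorem 2* (Poisson deployments).** *With probability tending to one as $L\to\infty$, Algorithm 1 satisfies*
$$
\limsup_TR_T/\log T\le N^{7/8}\log^2N .
$$

*Proof:* Let $h=C\sqrt L\log L$ and $\phi(v)=|v|+|v-(L,0)|-L$. Apply the shape theorem at the source and, by translation invariance, at the destination. With probability $1-o(1)$, every source–destination path through a node $v$ with $|v|\le3L$ costs at least $\chi\phi(v)-4h$ more than the optimum of the infinite graph. In particular, the optimal path stays in our network.

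Links with an endpoint satisfying $\chi\phi(v)\ge5h$ have gap at least $h$. They contribute $O(L^2/h)$ to $\Sigma$ in probability. The remaining links lie in an ellipse of area $O(L^{3/2}h^{1/2})$, so their expected number is $O(L^{7/4}\log^{1/2}L)$.

Given the node positions, each $\Delta_e=(\omega_e-\tau_e)^+$ has a uniformly bounded density on $(0,\infty)$. Hence, with probability $1-o(1)$, no link gap lies in $(0,L^{-3})$. Also, $\Delta_e^{-1}\mathbf 1\{\Delta_e\ge L^{-3}\}$ has conditional mean at most $C\log L$. Markov's inequality gives $\Sigma=o(L^{7/4}\log^2L)$ in probability, and Lemma 2 finishes the proof. ∎

### F. Comparison with Earlier Bounds

The table compares the bounds for networks of bounded degree. The first two guarantees also cover general overhearing.

| Method | Regret as $T\to\infty$ |
|---|---|
| TSOR [4] | $O(N^3\log T)$ |
| DSEE-Anypath [1] | $O(N^2\log^2T)$ |
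| Talebi et al. [6], on the mesh | $O(N^{5/4}\Delta_{\min}^{-1}p_{\min}^{-2}\log T)$ |
| Algorithm 1, on the random mesh | $O(N^{2/3}\log T)$ |
| Every consistent policy, on the random mesh | $\Omega(N^{2/3}\log T)$ |

A protocol that sends order $\log T$ dummy packets on every link pays $\Omega(N\log T)$ for them. By Theorem 1, estimating all links to this precision is suboptimal by a factor of at least order $N^{1/3}$.

## VI. Conclusion and Future Work

The optimal logarithmic regret of routing in the random mesh grows as $N^{2/3}$. It is governed by the number of links near the best route divided by their typical gap, and a policy with separate exploration and exploitation phases attains it.

Three questions remain open. KPZ universality suggests the same exponent for Poisson deployments, where we have proved only the upper bound $7/8$. Our analysis does not determine the best regret when $T$ is polynomial in $N$; in that range the survey alone costs at least order $N$. Finally, overhearing by several sites lets the optimal anypath visit many nodes with very small probability, and this may change the exponent.
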